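\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\cl}{\overline}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Bunching near the competitive limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiappori, McCann and Pass showed that the bunching found by Rochet and Chon\'e disappears when the monopolist is replaced by competitive producers. We ask how much market power is needed to bring it back. In the linear-quadratic model, let the seller maximize profit plus $1-\e$ times consumer surplus. Let consumers have a smooth positive density on the closure of a smooth, bounded, convex domain in $\R^n$, at positive distance from the origin. If $n=1$, there is no bunching for small $\e$. If $n\ge2$, we prove that for all small $\e>0$ the fraction of consumers who are served but bunched lies between $c_n\e$ and $C_n\e$, with positive constants depending on the dimension alone. Exclusion is of smaller order. All bunching occurs within a distance of order $\e^{1/n}$ of the lowest type, where the rescaled payoffs converge to a profile that is the same for every such population. The deadweight loss is of order $\e^2\log(1/\e)$ if $n=2$, and $\e^{1+2/n}$ if $n\ge3$.
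\end{abstract}

\section{Introduction}

A monopolist whose customers differ in several unobserved characteristics will often sell the same good to many different types. Rochet and Chon\'e (1998) found that this \emph{bunching} arises even for uniform populations, which would cause no bunching among the served consumers in the one-dimensional model of Mussa and Rosen (1978). As an application of their theory of multidimensional matching, Chiappori, McCann and Pass (2016) replaced the monopolist by price-taking producers, and proved that distinct consumers then buy distinct goods. They concluded that the source of bunching is monopoly, as opposed to the dimension of the type space.

This comparison involves two extreme market structures, and it is natural to ask what lies between them. The competitive payoff function is uniformly convex, so the second order incentive constraints hold with room to spare. One might expect them to stay slack until market power reaches some threshold, as happens in one dimension.

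The purpose of this paper is to show that in higher dimensions the threshold is zero, and to describe the bunching which appears. We measure market power by the Ramsey weight $\e$: the seller maximizes profit plus $1-\e$ times consumer surplus. We consider smooth populations on smooth, bounded, convex domains which stay away from the origin. As $\e\to0$, the incentive constraints bind only near the consumer $x_0$ who gains least from trade. Once this neighborhood is magnified, the solution loses all memory of the population, including the curvature of its boundary and its distance from the origin. The bunched fraction is comparable to $\e$, with constants depending only on the dimension, and the excluded fraction is negligible beside it. For these populations, then, it takes both market power and several dimensions to produce bunching near the competitive benchmark, but arbitrarily little market power will do.

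The closest earlier work concerns the monopolist. Armstrong (1996) showed that exclusion is typical in several dimensions, and Rochet and Chon\'e (1998) traced bunching to a conflict between participation and second order incentive constraints. For uniform populations, McCann, Rankin and Zhang (2024) show that bunches extend to the boundary of the type space. Assuming $C^{1,1}$ regularity up to the boundary, they also describe how bunching sets in as a square of types is moved away from the origin. O'Brien (2026) studies the monopolist in the limit of a seller's market, a different regime from ours. We know of no earlier estimate of the location or the mass of bunching as market power vanishes.

The main obstacle is the boundary of the type space. The interior regularity of the monopolist's solution is known (Carlier and Lachand-Robert 2001), but the published arguments for its continuous differentiability up to the boundary have a gap; see McCann, Rankin and Zhang (2024, Remark 1.9). To rule out short bunches all along the boundary, we prove that the Lagrange multiplier of the convexity constraint must vanish wherever it is small enough at a single scale. This criterion is in the spirit of small perturbation theorems such as that of Savin (2007), although the proof is different.

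Section 2 sets out the model. Section 3 identifies the limiting profile, and Section 4 determines the extent of bunching. Lastly, Section 5 computes the leading term of the deadweight loss.

\section{Screening with market power: basic properties}

\subsection{General framework}

\subsubsection{The model}

Consumers $x\in X\subset\R^n$ are distributed according to a probability measure $d\mu=f\,dx$. Unless stated otherwise, we assume throughout that
\begin{equation}\label{H}
\begin{gathered}
n\ge2,\qquad X\text{ is bounded, open and convex},\qquad \p X\in C^\infty,\\
0\notin\cl X,\qquad f\in C^\infty(\cl X),\qquad f>0\text{ on }\cl X.
\end{gathered}
\end{equation}
A good $z\in\R^n$ costs $|z|^2/2$ to produce and is worth $x\cdot z$ to consumer $x$. Facing a price schedule $P$ with $P(0)\le0$, she obtains
\[
u(x)=\sup_z\,\big(x\cdot z-P(z)\big)
\]
and buys $z=Du(x)$. We call $u$ \emph{admissible} if it is convex and nonnegative on $X$, with $Du\in L^2$.

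The surplus created by her purchase is $\frac12|x|^2-\frac12|Du-x|^2$. Maximizing profit plus $1-\e$ times consumer surplus therefore amounts to minimizing
\[
E_\e(u)=\int_X\Big(\frac12|Du-x|^2+\e u\Big)d\mu
\]
among admissible $u$. For $0<\e\le1$, coercivity and strict convexity in $Du$ give a unique minimizer $u_\e$.

The case $\e=1$ is the Rochet-Chon\'e monopoly. The case $\e=0$ is the competitive model of Chiappori, McCann and Pass with identical producers, in which $x$ buys $z=x$. Let $x_0$ be the point of $\cl X$ nearest to the origin. The lowest competitive payoff compatible with full participation is
\[
u_0(x)=\tfrac12\big(|x|^2-|x_0|^2\big).
\]
For intermediate $\e$, no schedule earning as much profit as $u_\e$ creates more total surplus.\footnote{With finitely many products, the weight $\e=1/k$ also describes symmetric Cournot competition among $k$ firms, under suitable conditions (Armstrong and Vickers 2018). We do not use this interpretation, and make no claim about other models of imperfect competition.}

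\begin{definition}[Bunching]
A consumer $x\in X$ is \emph{bunched} if some good is optimal both for her and for a different type; equivalently, if $x$ lies on a nontrivial closed segment along which $u_\e$ is affine. The set of such consumers is denoted $\B_\e$. A consumer is \emph{served} if $u_\e(x)>0$, and \emph{excluded} otherwise.
\end{definition}

Constants $C$ may depend on $(X,f)$, but never on $\e$. Constants with a subscript $n$ depend only on the dimension. The open ball of radius $\rho$ about $x$ is $B_\rho(x)$, and matrices carry the operator norm.

\subsubsection{Two examples}

The first example shows the role of the dimension in \eqref{H}, and the second the role of the condition $0\notin\cl X$.

\begin{example}[One characteristic]\label{one}
Let $X=(a,b)$ with $a>0$, and let $F$ be the distribution function of $\mu$. Since $\int u\,d\mu=u(a)+\int u'(1-F)\,dx$, pointwise minimization gives $u(a)=0$ and
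\[
u'(x)=x-\e\,\frac{1-F(x)}{f(x)}.
\]
For small $\e$ this is positive and strictly increasing, so it is the solution. Nobody is bunched, and the loss of surplus is of order $\e^2$.
\end{example}

\begin{example}[A ball about the origin]
Let $\mu$ be uniform on $B_1(0)$. Without the convexity constraint, the minimizer is radial, with $u(0)=0$ and $u'(t)=\big(t-\e(t^{1-n}-t)/n\big)_+$. This function is convex, and strictly so where it is positive. No served consumer is bunched, for any $\e$.
\end{example}

\subsection{Optimality conditions}

We write $u=u_\e$ and $\varphi=u-u_0$. The three lemmas below adapt known ideas to the form we need. The first rests on the observation, made for the monopolist by Armstrong (1996), that no good should be sold below cost.

\begin{lemma}[Bounded distortion]\label{lip}
$|Du-x|\le|x|$ almost everywhere. In particular, $u$ is Lipschitz on $\cl X$, uniformly in $\e$.
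\end{lemma}

\begin{proof}
Let $P(z)=\sup_{x\in X}(x\cdot z-u(x))$, and let $\tilde u$ be the payoff generated by the schedule $\max(P,|z|^2/2)$. Then $0\le\tilde u\le u$. At a point where both are differentiable, put $z=Du(x)$ and $\tilde z=D\tilde u(x)$. If $P(z)\ge|z|^2/2$, then $\tilde z=z$. Otherwise
\[
x\cdot\tilde z-\tfrac12|\tilde z|^2\ \ge\ \tilde u(x)\ \ge\ x\cdot z-\tfrac12|z|^2 .
\]
In both cases $|\tilde z-x|\le|z-x|$, so $\tilde u=u$ by uniqueness. The first inequality displayed holds in either case, and with $\tilde u\ge0$ it gives $|\tilde z-x|\le|x|$.
\end{proof}

The first variation of $E_\e$ at $u$ is
\[
\sigma(\psi)=\int_X(D\varphi\cdot D\psi+\e\psi)\,d\mu .
\]
The admissible functions form a convex cone, so $\sigma(u)=0$, and $\sigma(\psi)\ge0$ for all admissible $\psi$. Following Lions (1998) and Carlier and Lachand-Robert (2008), we represent the convexity constraint by a matrix of measures.

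\begin{lemma}[Multipliers]\label{mult}
There exist $x_*\in\cl X$ and a finite measure $M$ on $\cl X$, with values in the nonnegative symmetric matrices, such that
\begin{equation}\label{M}
\sigma(\psi)=\e\psi(x_*)+\int_{\cl X}D^2\psi:dM\qquad\text{for all }\psi\in C^2(\cl X).
\end{equation}
Moreover, there are convex $u^k\in C^\infty(\cl X)$, tending to $u$ uniformly and in $H^1$, with $\int D^2u^k:dM\to0$.
\end{lemma}

\begin{proof}
Since $\sigma(1)=\e$, there is a point $x_*$ such that $\sigma(\ell)=\e\ell(x_*)$ for every affine $\ell$. It lies in $\cl X$ because $\sigma(\ell)\ge0$ whenever $\ell\ge0$ on $X$. Subtracting the tangent plane at $x_*$ shows that $\sigma(\psi)\ge\e\psi(x_*)$ for convex $\psi\in C^2(\cl X)$. Thus $D^2\psi\mapsto\sigma(\psi)-\e\psi(x_*)$ is a well defined positive functional on a space of continuous matrix fields containing $\Id$. The Hahn-Banach and Riesz theorems give \eqref{M}.

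Now take $u^k(x)=\int u\big((1-\frac1k)x+\frac1ky\big)\varrho(y)\,dy$, where $\varrho\in C_c^\infty(X)$ is a probability density. These functions are smooth and admissible, and converge as claimed by Lemma \ref{lip}. Finally $0\le\int D^2u^k:dM\le\sigma(u^k)\to\sigma(u)=0$.
\end{proof}

We write $|M|$ for the trace of $M$. In the interior of $X$, the functional $\sigma$ is the Radon measure
\[
\sigma=(n+\e-\Delta u)f-Df\cdot D\varphi .
\]
The next statement is a one-sided form of the sweeping condition of Rochet and Chon\'e.

\begin{lemma}[The positive part of $\sigma$ lies on bunches]\label{sweep}
As measures on $X$,
\[
\sigma\le 1_{\B_\e}\big((n+\e)f+|Df\cdot D\varphi|\big)\,dx .
\]
\end{lemma}

\begin{proof}
As $\Delta u\ge0$, the inequality holds without the indicator. The convex set $\{u=0\}$ contains at most one unbunched point. So it suffices to show $\sigma(E)\le0$ for each compact $E\subset X\setminus\B_\e$ on which $u$ is positive and differentiable.

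The set $K=Du(E)$ is compact, and each good in $K$ is optimal for exactly one point of $\cl X$. Let $0\le\zeta\le1$ be continuous and supported close to $K$, and let $u_t$ be the payoff generated by $P+t\zeta$, with $P$ as in Lemma \ref{lip}. Then $u-t\le u_t\le u$. By upper semicontinuity of the subdifferential, $u_t=u$ outside a fixed compact subset of $X\cap\{u>0\}$. Hence $u_t$ is admissible for small $t>0$, and $\sigma(u_t-u)\ge0$.

By the envelope theorem, $(u-u_t)/t$ converges pointwise and boundedly to $\min_{\p u(x)}\zeta$. Therefore $\int\min_{\p u(x)}\zeta\,d\sigma(x)\le0$. As $\zeta$ decreases to $1_K$, the integrand decreases to $1_E$.
\end{proof}

\subsection{The Neumann function}

Let $N(x,y)$ be the symmetric kernel determined by
\[
\int_X D_xN(x,y)\cdot D\psi(x)\,d\mu(x)=\psi(y)-\int\psi\,d\mu,\qquad\int N(x,y)\,d\mu(x)=0 .
\]
It is smooth on $\cl X\times\cl X$ off the diagonal, and obeys the classical bounds (Krasovski\u\i\ 1967)
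\begin{equation}\label{N1}
|D_x^iD_y^jN(x,y)|\le C_{ij}\,|x-y|^{2-n-i-j},\qquad i+j\ge1.
\end{equation}
For a measure $\lambda$ on $\cl X$, put $N\lambda=\int N(\cdot,y)\,d\lambda(y)$. If $\lambda$ is supported in a ball of small radius $t$, and $0<\alpha<1$, then
\begin{equation}\label{N2}
\|D^2N\lambda\|_\infty\le
\begin{cases}
C\big(\|g\|_\infty+t^\alpha[g]_{C^\alpha}\big)&\text{if }\lambda=g\,dx\text{ on }X,\\[2pt]
C\big(t^{-1}\|g\|_\infty+\|Dg\|_\infty+t\|D^2g\|_\infty\big)&\text{if }\lambda=g\,dS\text{ on }\p X.
\end{cases}
\end{equation}
Indeed, \eqref{N1} bounds the mean of $|DN\lambda|$ on any ball of radius $t$ by $Ct^{1-n}|\lambda|(\cl X)$, and one applies the local Schauder estimates on that ball (Gilbarg and Trudinger 2001, Chapter 6).

\section{The competitive limit}

\subsection{Magnifying the lowest types}

Rotate coordinates so that $x_0=ae_n$ with $a>0$. Then $X\subset\{x_n>a\}$. Set
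\[
r=\Big(\frac{\e}{f(x_0)}\Big)^{1/n},\qquad x=x_0+r\xi,\qquad U_\e(\xi)=\frac{u_\e(x)-x_0\cdot(x-x_0)}{r^2}.
\]
As $\e\to0$, the domain $X_\e=(X-x_0)/r$ increases to the half-space $H=\{\xi=(\xi',\xi_n):\xi_n>0\}$. The weight $w(\xi)=f(x)/f(x_0)$ tends to $1$ locally uniformly. On bounded sets, $\p X_\e$ is a graph with $0\le\xi_n\le Cr|\xi'|^2$. We have $d\mu=\e w\,d\xi$ and $\varphi=r^2(U_\e-|\xi|^2/2)$, and the participation constraint reads
\begin{equation}\label{part}
U_\e\ge-a\xi_n/r.
\end{equation}

When $n=2$ the rescaled energy diverges, so we subtract a reference solution. Fix a radial $0\le\omega\in C_c^\infty(\R^n)$ with $\int_H\omega=1$. Let $\Gamma$ be the smooth radial solution of $-\Delta\Gamma=\omega$ with $\Gamma(0)=0$. By dilating $\omega$ we arrange that $|D^2\Gamma|\le\frac14$. Put $\omega_\e=\omega/\int_{X_\e}\omega w$, and define $G_\e$ by $G_\e(0)=0$ and
\begin{equation}\label{G}
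\int_{X_\e}DG_\e\cdot D\psi\,w=\int_{X_\e}(\omega_\e-\e)\,\psi\,w\qquad\text{for all }\psi\in H^1(X_\e).
\end{equation}
The following facts are checked in Appendix A.

\begin{lemma}\label{green}
We have $|DG_\e|\le C(1+|\xi|)^{1-n}$. The first and second derivatives of $G_\e-\Gamma$ tend to zero uniformly on $X_\e$. If $n=2$, then $\|D(G_\e-\Gamma)\|_{L^2(X_\e)}\le C$.
\end{lemma}

Write
\[
A_\e=\tfrac12|\xi|^2+G_\e,\qquad A=\tfrac12|\xi|^2+\Gamma,\qquad V_\e=U_\e-A_\e .
\]
Completing the square with \eqref{G}, we find that a payoff whose rescaling is $A_\e+W$ has
\begin{equation}\label{Ie}
E_\e=\e r^2I_\e(W)+\text{const},\qquad I_\e(W)=\int_{X_\e}\Big(\frac12|DW|^2+\omega_\e W\Big)w\,d\xi .
\end{equation}

\subsection{A universal local problem}

We extend convex functions from $H$ to $\cl H$ by lower semicontinuity, or equivalently by limits along segments. For a convex function in $H^1_{loc}(\cl H)$, the extension agrees almost everywhere on $\p H$ with the trace. It is therefore finite and continuous along $\p H$. Consider the problem of minimizing
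\begin{equation}\label{I}
I(W)=\int_H\Big(\frac12|DW|^2+\omega W\Big)d\xi\quad\text{subject to}\quad A+W\text{ convex},\ \ W(0)\ge0 .
\end{equation}

By Jensen's inequality, the mean of $W$ on the unit disc of $\p H$ is bounded below. The trace and Poincar\'e inequalities then give $\int\omega W\ge-C-C\|DW\|_{L^2}$, so $I$ is coercive. The constraints are weakly closed, because convex traces which converge in $L^2_{loc}$ converge pointwise. A minimizer $V$ therefore exists, and it is unique by strict convexity in $DW$. We call
\[
U=A+V
\]
the \emph{profile}. Clearly $U(0)=0$, since otherwise we could subtract a constant. By uniqueness, $U$ is invariant under orthogonal transformations of $\xi'$. Hence $U\ge0$ on $\p H$.

\begin{theorem}[Universality of the profile]\label{profile}
For every population satisfying \eqref{H}, $U_\e\to U$ locally uniformly on $H$ as $\e\to0$. Moreover, $I_\e(V_\e)\to I(V)$, and $1_{X_\e}\sqrt w\,DV_\e\to DV$ in $L^2(H)$.
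\end{theorem}

In particular, $U$ does not depend on the choice of $\omega$. The proof uses the following approximations, which will serve again in Section 4.

\begin{lemma}[Smooth competitors]\label{comp}
For each $\eta>0$ there is $W\in C^\infty(\cl H)$, radial in $\xi'$ and constant outside a bounded set, such that $W(0)=0$, the function $A+W$ is uniformly convex, and $I(W)\le I(V)+\eta$. If $D^2U\ge\frac34\Id$ outside $B_R(0)$, we can also require $D^2(A+W)\ge\frac12\Id$ outside $B_{R+1}(0)$.

For any such $W$ there are $c>0$ and $k_\e\to0$ such that, for small $\e$, the function $\Psi_\e=A_\e+W+k_\e$ is convex on $X_\e$ and
\begin{equation}\label{slack}
\Psi_\e+a\xi_n/r\ \ge\ c|\xi|^2+a\xi_n/(2r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho\in C_c^\infty(H\cap B_1(0))$ be a probability density, radial in $\xi'$, and write $V^\kappa(\xi)=\int V(\xi+\kappa y)\varrho(y)\,dy$. This is smooth on $\cl H$, with bounded gradient. In the decomposition $A+V^\kappa=U^\kappa+(A-A^\kappa)$, the first term is convex and the second has Hessian $O(\kappa)$. Since $D^2A\ge\frac34\Id$, the function $\tilde V=(1-\sqrt\kappa)V^\kappa$ satisfies $D^2(A+\tilde V)\ge\frac12\sqrt\kappa\,\Id$ for small $\kappa$. As $\kappa\to0$, we have $I(\tilde V)\to I(V)$ and $\tilde V(0)\to0$.

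Next let $\chi$ be a radial cutoff at scale $L$, equal to $1$ on $B_L(0)$ and to $0$ outside $B_{2L}(0)$. Let $b$ be the mean of $\tilde V$ on the half-annulus between these balls, and put
\[
W=b+\chi(\tilde V-b)-\tilde V(0).
\]
For fixed $\kappa$,
\[
D^2(A+W)=(1-\chi)D^2A+\chi D^2(A+\tilde V)+O(1/L).
\]
Poincar\'e's inequality on the half-annulus gives $I(W)\to I(\tilde V)-\tilde V(0)$ as $L\to\infty$. Taking $\kappa$ small and then $L$ large proves the first paragraph.

By Lemma \ref{green}, $D^2(A_\e+W)\ge4c\,\Id$ on $X_\e$ for some $c>0$. The gradient of $A_\e+W$ at the origin tends to $D(A+W)(0)$, which is parallel to $e_n$ by symmetry. Thus
\[
A_\e+W\ge2c|\xi|^2-o(1)|\xi'|-O(1)\xi_n,
\]
and \eqref{slack} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
By \eqref{slack}, $\Psi_\e$ is the rescaling of an admissible payoff. Since $I_\e(W+k_\e)\to I(W)$ and $\eta$ is arbitrary, $\limsup I_\e(V_\e)\le I(V)$.

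By \eqref{part}, $U_\e\ge-C|\xi'|^2$ on $\p X_\e$ near the origin. The trace and Poincar\'e inequalities hold uniformly in $\e$ on $X_\e\cap B_R(0)$, for each fixed $R$. As before, they show that $\|DV_\e\|_{L^2}$ and $\int\omega_\e V_\e w$ are bounded. Flatten the boundary and pass to a subsequence. Then $V_\e$ converges weakly in $H^1_{loc}(\cl H)$ to some $V_0$, and the traces converge in $L^2_{loc}$.

The function $A+V_0$ is convex, and its trace is at least $-C|\xi'|^2$. Hence $V_0(0)\ge0$, and $V_0$ competes in \eqref{I}. By lower semicontinuity,
\[
I(V_0)\le\liminf I_\e(V_\e)\le I(V),
\]
so $V_0=V$ and the energies converge. The weak convergence of $1_{X_\e}\sqrt w\,DV_\e$ is therefore strong. Convexity upgrades the convergence of $U_\e$ to local uniform convergence.
\end{proof}

The proof shows why the shape of $X$ is forgotten. In the limit, participation asks that the boundary values of $U$ lie above a concave paraboloid with vertex at the origin, whose opening depends on $X$. For a convex function symmetric in $\xi'$, only the vertex matters.

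\section{The extent of bunching}

Theorem \ref{profile} does not by itself settle the question of bunching, which can be created or destroyed by an arbitrarily small change in the payoffs. Our main result is the following.

\begin{theorem}[Bunching at first order in market power]\label{main}
For each $n\ge2$ there are positive constants $c_n$, $C_n$ and $R_n$ such that, for every population satisfying \eqref{H} and all $0<\e<\e_0(X,f)$, the following hold.
\begin{enumerate}
\item[(a)] $\B_\e\subset B_{R_nr}(x_0)$, where $r=(\e/f(x_0))^{1/n}$. Outside the closure of this ball, $u_\e$ is smooth up to $\p X$. Uniformly on compact subsets of $\cl X\setminus\{x_0\}$,
\[
Du_\e(x)=x+\e D_xN(x,x_0)+O(\e^{1+1/n}).
\]
\item[(b)] $c_n\e\le\mu\big(\B_\e\cap\{u_\e>0\}\big)\le\mu(\B_\e)\le C_n\e$.
\item[(c)] $\mu(\{u_\e=0\})\le C\e^{1+2/n}$.
\end{enumerate}
\end{theorem}

The vector $-D_xN(x,x_0)$ plays the role of the inverse hazard rate in Example \ref{one}. Its derivative is bounded when $n=1$, but grows like $|x-x_0|^{-n}$ when $n\ge2$. This explains the length $\e^{1/n}$.

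\subsection{A criterion for the absence of bunching}

Fix $x_1\in\cl X$ and a ball $B=B_\rho(x_1)$ not containing $x_*$. On $B\cap\cl X$ we write $\varphi=h+q$, where
\begin{equation}\label{h}
h(x)=\int\varphi\,d\mu+\e N(x,x_*)+\int_{\cl X\setminus B}D^2_yN(x,y):dM(y).
\end{equation}
Thus $h$ is smooth, and collects the effect of the constraints which bind outside $B$. Let $\lambda$ be as in \eqref{N2}, with compact support in $B$. Taking $\psi=N\lambda$ in \eqref{M} gives
\begin{equation}\label{q1}
\int q\,d\lambda=\int_BD^2N\lambda:dM.
\end{equation}
In particular, $q=0$ if $|M|(B)=0$. For Lipschitz $\psi$ with compact support in $B$, not necessarily vanishing on $\p X$, the definition of $N$ gives $\int(Dh\cdot D\psi+\e\psi)\,d\mu=0$. Hence
\begin{equation}\label{q2}
\sigma(\psi)=\int Dq\cdot D\psi\,d\mu .
\end{equation}

\begin{proposition}[Small multipliers vanish]\label{reg}
There is $\delta=\delta(X,f)>0$ with the following property. Suppose that $\rho\le\delta$, that $x_*\notin B_\rho(x_1)$, and that
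\[
|M|(B_\rho(x_1))\le\delta\rho^{n+2},\qquad |Dh|+|D^2h|\le\tfrac14\ \text{ on }B_{\rho/2}(x_1)\cap\cl X.
\]
Then $x_1\notin\B_\e$, and $|M|(B_t(x_1))=O(t^{n+2})$ as $t\to0$.
\end{proposition}

\begin{proof}
See Appendix B.
\end{proof}

If the proposition applies at every point of a relatively open set $O\subset\cl X$, then $|M|$ has zero Lebesgue density throughout $O$. Consequently $|M|(O)=0$, and $u$ is smooth in $O$ by \eqref{q1}.

\subsection{Where bunching occurs}

\begin{proof}[Proof of Theorem \ref{main}(a) and (c)]
\emph{Step 1: the multipliers concentrate.} Fix $\eta>0$, take $W$ from Lemma \ref{comp}, and let $\psi$ be the payoff whose rescaling is $\Psi_\e$. By convexity of $E_\e$,
\[
\sigma(\psi)=\sigma(\psi-u)\le E_\e(\psi)-E_\e(u).
\]
Put $\xi_*=(x_*-x_0)/r$. Using \eqref{M}, \eqref{Ie} and Theorem \ref{profile}, we get
\begin{equation}\label{gap}
\Big(\Psi_\e(\xi_*)+\frac{a\xi_{*,n}}r\Big)+\frac1{\e r^2}\int D^2\Psi_\e\Big(\frac{x-x_0}r\Big):dM(x)\le\eta+o(1).
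\end{equation}
Both terms on the left are nonnegative, and $\e r^2=f(x_0)r^{n+2}$. The choice $\eta=1$, together with \eqref{slack} and uniform convexity, yields
\begin{equation}\label{bounds}
|\xi_*|\le C,\qquad\xi_{*,n}\le Cr,\qquad|M|(\cl X)\le Cr^{n+2}.
\end{equation}
Where $W$ is constant, $D^2\Psi_\e\ge\frac12\Id$. So for each $\eta$ there is $L$ such that, for small $\e$,
\begin{equation}\label{tail}
|\xi_*|\le L,\qquad |M|\big(\cl X\setminus B_{Lr}(x_0)\big)\le3\eta f(x_0)\,r^{n+2}.
\end{equation}

\emph{Step 2: a radius depending on the population.} Let $R>L+2$, suppose $|x_1-x_0|\ge Rr$, and take $\rho=r$. By \eqref{N1}, \eqref{bounds} and \eqref{tail},
\[
|Dh|+|D^2h|\le C\big((R-L-1)^{-n}+\eta\big)\quad\text{on }B_{r/2}(x_1)\cap\cl X.
\]
Choose first $\eta$, with $3\eta f(x_0)\le\delta$, and then $R$, so that the right side is at most $\frac18$. Proposition \ref{reg} now applies at every such $x_1$. Thus there is no bunching outside $B_{Rr}(x_0)$, and $M$ vanishes there.

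Outside $B_{(R+1)r}(x_0)$ we have $q=0$, hence $|D^2\varphi|\le\frac18$. Passing to the limit gives
\begin{equation}\label{far}
|D^2U-\Id|\le\tfrac18\quad\text{on }H\setminus B_{R'}(0)
\end{equation}
for some $R'$. This is a statement about $U$ alone, so we may fix $R'$ depending only on $n$.

\emph{Step 3: a radius depending on the dimension.} By \eqref{far}, for every $\eta$ we can now choose $W$ with $D^2(A+W)\ge\frac12\Id$ outside $B_{R'+1}(0)$. As $\eta$ is arbitrary, \eqref{gap} gives
\[
|M|\big(\cl X\setminus B_{(R'+1)r}(x_0)\big)=o(r^{n+2}).
\]
Any limit point $\xi$ of $\xi_*$ lies in $\p H$, by \eqref{bounds}. On $\p H$ the function $A+W$ is radial and convex, and vanishes at the origin. So \eqref{gap} also gives
\[
\tfrac14(|\xi|-R'-1)_+^2\le(A+W)(\xi)\le\eta,
\]
and therefore $\limsup|\xi_*|\le R'+1$.

Put $R_n=R'+3$. Consider any sequence $\e\to0$, and points $x_1=x_0+r\xi_1\in\cl X$ with $R_n\le|\xi_1|\le R$. We may assume that $\xi_1$ converges. The ball $B_r(x_1)$ eventually misses $x_*$, and has $|M|$-measure $o(r^{n+2})$. By \eqref{N1} and \eqref{bounds}, the function $\xi\mapsto r^{-2}h(x_0+r\xi)$ has bounded derivatives of orders one to three on $B_{3/4}(\xi_1)\cap X_\e$. By \eqref{q1} and \eqref{N2}, the corresponding rescaling of $q$ tends to zero in distributions in the interior.

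Hence the rescaled Hessians of $h$ are equicontinuous, and converge in the interior to $D^2U-\Id$. On $B_{r/2}(x_1)\cap\cl X$ we thus have $|D^2h|\le\frac18+o(1)$ and $|Dh|=O(r)$. Proposition \ref{reg} therefore applies at all these points once $\e$ is small. This proves the first two assertions of (a).

Away from $x_0$, the function $\varphi$ is now given by \eqref{h} with the integral taken over all of $\cl X$. The expansion of $Du_\e$ follows from \eqref{N1} and \eqref{bounds}.

\emph{Step 4: exclusion.} Almost everywhere on $\{u=0\}$ we have $|D\varphi|=|x|\ge a$. Since $DG_\e$ is bounded, $|DV_\e|\ge a/(2r)$ on the rescaled set. As $\|DV_\e\|_{L^2}\le C$, this set has volume at most $Cr^2$. Recalling $d\mu=\e w\,d\xi$ gives (c).
\end{proof}

\subsection{Why bunching cannot be avoided}

It remains to show that the convexity constraint leaves a trace in the interior of $H$. A priori it might bind only along $\p H$, where it would affect no mass of consumers. We will use the device of offering a discount on a single good, which Caffarelli and Lions employed in the regularity theory of this problem (see McCann, Rankin and Zhang 2024).

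\begin{proposition}\label{neg}
The measure $n-\Delta U$ has a nonzero positive part in $H$.
\end{proposition}

\begin{proof}
Suppose instead that $\Delta U\ge n$. By \eqref{far} and convexity, $U$ grows quadratically on $\cl H$. Minimality in \eqref{I} gives
\begin{equation}\label{VI}
\int_H(DU-\xi)\cdot D\psi\ge0
\end{equation}
whenever $\psi\in H^1(H)$ has bounded support, $U+\psi$ is convex and $\psi(0)\ge0$.

\emph{Step 1: $\Delta U=n$ in $H$.} Let $\ell$ be an affine function supporting $U$ at a point $\xi\in H$. The set $K=\{U=\ell\}\subset\cl H$ is compact and convex. It is the closed convex hull of its exposed points, so one of these, say $y$, lies in $H$. Choose an affine $\ell'$ with $\ell'(y)>0$ such that $K\cap\{\ell'\ge0\}\subset H$.

For small $t>0$, the convex open set $S=\{U<\ell+t\ell'\}$ contains $y$ and has compact closure in $H$. Applying \eqref{VI} to $\psi=(\ell+t\ell'-U)_+$ gives $\int\psi\,d(n-\Delta U)\ge0$. Thus $\Delta U=n$ in $S$.

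If $K\ne\{y\}$, then $K$ contains a segment from $y$ in some direction $e$. The nonnegative harmonic function $U_{ee}$ vanishes at $y$, hence throughout $S$. So $\psi$ is affine on the chord of $S$ through $y$ in the direction $e$. This is impossible, because $\psi$ vanishes at both ends of the chord and $\psi(y)>0$. Therefore $\xi=y$, and $\Delta U=n$ near $\xi$.

\emph{Step 2: reduction to the boundary.} Now $0\le D^2U\le n\,\Id$, so $DU$ is Lipschitz on $\cl H$. Since $DV\in L^2$, it follows that $DU-\xi\to0$ at infinity. The function $g=-\p U/\p\xi_n$ is thus bounded and continuous on $\p H$, and \eqref{VI} becomes
\begin{equation}\label{VIb}
\int_{\p H}g\psi\ge0.
\end{equation}
We also note that $DU$ is constant on any segment of $\p H$ along which $U$ is affine. To see this, integrate $|D^2U\,e|^2\le nU_{ee}$ along parallel segments in $H$, and let them approach $\p H$.

\emph{Step 3: $g\ge0$.} Suppose $g(\xi)<0$, and let $\ell$ be the tangent plane of $U$ at $\xi$. As $t\downarrow0$, the support of $\psi=(\ell-\xi_n+t-U)_+$ shrinks to the compact convex set $\{U=\ell\}\cap\p H$. By Step 2, $g$ is constant, and so negative, on this set. This contradicts \eqref{VIb}.

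\emph{Step 4: $U=0$ wherever $g>0$.} Put $\bar g=\sup g$. Since $U\ge0$ on $\p H$, convexity gives $U\ge-\bar g\xi_n$. Let $\ell_y$ be the tangent plane of $U$ at $y\in\cl H$. On bounded subsets of $\R^n$ we have $\ell_y=-|y|^2/2+O(|y|)$ as $|y|\to\infty$. Consider
\[
\tilde U=\max\Big(-\bar g\xi_n,\ \sup_{|y|\ge R}\ell_y\Big).
\]
This function is convex and locally Lipschitz. It satisfies $\tilde U\le U$, with equality for $|\xi|\ge R$. For large $R$ it vanishes on any prescribed bounded part of $\p H$. Taking $\psi=\tilde U-U$ in \eqref{VIb} and using $g\ge0$ proves the claim.

\emph{Step 5: contradiction.} Suppose $g>0$ somewhere. By Steps 4 and 2, there is a disc in $\p H$ on which $U=0$ and $g$ equals a constant $g_0$. The harmonic function $U-\frac n2\xi_n^2+g_0\xi_n$ has zero Cauchy data on this disc, so it vanishes identically. Since $n\ge2$, this contradicts the quadratic growth of $U$ along $\p H$.

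Hence $g=0$. Even reflection and Liouville's theorem give $U=|\xi|^2/2$, that is, $V=-\Gamma$. If $n=2$, this contradicts $DV\in L^2$. If $n\ge3$, then $\Gamma$ decreases to a finite limit $\Gamma(\infty)<0$, and $\int_H|D\Gamma|^2=\int_H\omega\Gamma-\Gamma(\infty)$. The functions $(t-1)\Gamma$ compete in \eqref{I} for $0\le t\le1$, and
\[
\frac d{dt}\Big|_{t=0}I\big((t-1)\Gamma\big)=\Gamma(\infty)<0 .
\]
This contradicts the minimality of $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
The upper bound follows from (a), since $d\mu=\e w\,d\xi$ and $w\to1$ locally uniformly.

By Proposition \ref{neg}, there is $\zeta\in C_c^\infty(H)$, depending only on $n$, such that $0\le\zeta\le1$ and
\[
\beta_n:=\int\zeta\,d(n-\Delta U)>0.
\]
On the support of $\zeta$, the functions $U_\e$ and $DU_\e$ are uniformly bounded. So \eqref{part} is strict there for small $\e$, and the corresponding consumers are served. Let $\tilde\B_\e=(\B_\e-x_0)/r$. Lemma \ref{sweep} gives, after rescaling,
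\[
\int\big((DU_\e-\xi)\cdot D\zeta+\e\zeta\big)w\,d\xi\ \le\ (n+o(1))\int_{\tilde\B_\e}\zeta w\,d\xi .
\]
The left side tends to $\beta_n$ by Theorem \ref{profile}. The integral on the right is at most $\mu(\B_\e\cap\{u_\e>0\})/\e$. We may therefore take $c_n=\beta_n/(2n)$.
\end{proof}

\section{Application: the cost of market power}

Relative to $u_0$, the deadweight loss and the surplus taken from consumers are
\[
L(\e)=\frac12\int|Du_\e-x|^2\,d\mu,\qquad T(\e)=\int(u_0-u_\e)\,d\mu .
\]

\begin{corollary}[Deadweight loss]
Assume \eqref{H}, and let $\e\to0$. If $n=2$, then
\[
L\sim\frac{\e^2\log(1/\e)}{4\pi f(x_0)},\qquad T\sim\frac{2L}\e .
\]
If $n\ge3$, then $\gamma_n=\frac12\int_H|DU-\xi|^2\,d\xi$ is finite and positive, and
\[
L\sim\gamma_n\,f(x_0)^{-2/n}\,\e^{1+2/n},\qquad T\sim\frac{n+2}2\,\frac L\e .
\]
\end{corollary}

\begin{proof}
We have $L=\frac12\e r^2\int_{X_\e}|DG_\e+DV_\e|^2w$. If $n\ge3$, then Lemma \ref{green}, dominated convergence and Theorem \ref{profile} show that the integral tends to $2\gamma_n<\infty$. The limit is positive by Proposition \ref{neg}. If $n=2$, the integrand's argument $DG_\e+DV_\e$ differs from $D\Gamma$ by a bounded amount in $L^2$. Since $|D\Gamma|=1/(\pi|\xi|)$ for large $|\xi|$, the integral is asymptotic to $\pi^{-1}\log(1/r)$.

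For $T$, note that $\Lambda(\e)=L-\e T=E_\e(u_\e)-E_\e(u_0)$ is a minimum of affine functions of $\e$. It is thus concave, with $\Lambda'=-T$ and $(\Lambda/\e)'=-L/\e^2$ almost everywhere. Keeping track of the constant in \eqref{Ie} gives
\[
\frac\Lambda\e=r^2\Big(I_\e(V_\e)+\int_{X_\e}\big(\omega_\e G_\e-\tfrac12|DG_\e|^2\big)w\Big)=O\big(r^2\log(1/r)\big)\to0 .
\]
Hence $T(\e)=L(\e)/\e+\int_0^\e L(t)t^{-2}dt$, and the formulas for $T$ follow.
\end{proof}

In one dimension, taking a small amount $T$ from consumers costs a multiple of $T^2$, which is the familiar Harberger triangle. In the plane it costs asymptotically $\pi f(x_0)T^2/\log(1/T)$, and for $n\ge3$ a multiple of $T^{1+n/2}$. When $n\ge2$, the population enters the leading term only through the density of its lowest type.

\section{Conclusion}

For smooth multidimensional populations on convex domains away from the origin, the absence of bunching under competition does not survive small departures from competition in the Ramsey family. The bunching which appears is nevertheless orderly. It is confined to the lowest types, its mass is comparable to $\e$, and the payoffs there are described by a single profile in each dimension.

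We have not shown that $\mu(\B_\e)/\e$ converges, only that it eventually lies between two constants depending on the dimension. Our smoothness assumption leaves out the square of Rochet and Chon\'e, whose lowest type sits at a corner. We have also taken producers to be identical, whereas the competitive model of Chiappori, McCann and Pass allows them to differ in productivity.

\appendix

\section{Verification of Lemma \ref{green}}

Up to a constant, $G_\e(\xi)=f(x_0)r^{n-2}N\lambda(x_0+r\xi)$, where $\lambda$ is the image in $X$ of the probability measure $\omega_\e w\,d\xi$. By \eqref{N1}, supplemented by Schauder estimates on bounded sets,
\[
|D^jG_\e|\le C(1+|\xi|)^{2-n-j},\qquad j=1,2,3.
\]
After flattening the boundary, every subsequence thus has a further subsequence converging in $C^2_{loc}(\cl H)$. The limit $G$ solves $-\Delta G=\omega$ with zero Neumann data, and its gradient vanishes at infinity. Reflection and Liouville's theorem give $G=\Gamma$. The decay estimates make the convergence of first and second derivatives uniform.

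Now let $n=2$, and let $\hat n$ be the outer normal. We have
\[
\int_{X_\e}D(G_\e-\Gamma)\cdot D\psi\,w=\int_{X_\e}\big((\omega_\e-\omega-\e)w+Dw\cdot D\Gamma\big)\psi-\int_{\p X_\e}(D\Gamma\cdot\hat n)\,w\psi .
\]
Here $\omega_\e-\omega=O(r)\,\omega$, $\e=O(r^2)$ and $Dw=O(r)$. Also $D\Gamma\cdot\hat n=O(r)$, since $|\xi\cdot\hat n|\le Cr|\xi|^2$ on $\p X_\e$.

In the variable $x$, the right side therefore has an interior density $O(|x-x_0|^{-1})$ and a bounded boundary density. It annihilates constants, so the Sobolev, trace and Poincar\'e inequalities on $X$ bound it by $C\|D\psi\|_{L^2}$. The Dirichlet integral is scale invariant in the plane, and taking $\psi=G_\e-\Gamma$ completes the proof.

\section{Proof that small multipliers vanish}

Here we prove Proposition \ref{reg}. Balls are centered at $x_1$ and intersected with $\cl X$. Put
\[
\alpha=\frac1{n+2},\qquad m=\rho^{-n-2}|M|(B_\rho).
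\]
We first establish the following claim, for some $\theta\in(0,\frac18)$ depending only on $X$. If $\rho$ and $m$ are sufficiently small, $x_*\notin B_\rho$, and $|Dh|+|D^2h|\le\frac12$ on $B_{\rho/2}$, then
\begin{equation}\label{claim}
\sup_{B_{\rho/4}}|q|\le Cm^{2\alpha}\rho^2,\qquad|M|(B_{\theta\rho})\le Cm^{1+\alpha}\rho^{n+2}.
\end{equation}
By \eqref{q1} we may assume $m>0$. On $B_{\rho/2}$, the function $q=u-u_0-h$ satisfies $D^2q\ge-\frac32\Id$, and $|Dq|\le C$ by Lemma \ref{lip}.

\medskip\noindent\emph{Step 1: the uniform bound.} Let $t=m^\alpha\rho$, so that $|M|(B_\rho)=t^{n+2}$. Let $\lambda$ be a probability measure whose density is a standard smooth bump of radius $t$, either in $X$ or on $\p X$, supported in $B_{\rho/2}$. By \eqref{N2} and \eqref{q1},
\begin{equation}\label{avg}
\Big|\int q\,d\lambda\Big|\le Ct^{-n}|M|(B_\rho)=Ct^2.
\end{equation}
Semiconvexity and Jensen's inequality then give $q\le Ct^2$ at the barycenter of $\lambda$.

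Every $x\in B_{2\rho/5}$ at distance at least $t$ from $\p X$ is such a barycenter. For $x\in B_{2\rho/5}\cap\p X$, take a bump on $\p X$ whose projection to the tangent plane is symmetric about $x$. Its barycenter lies in $\cl X$, within $Ct^2$ of $x$. Since $|Dq|\le C$, again $q(x)\le Ct^2$. Any remaining point of $B_{\rho/3}$ lies on a normal segment of length $t$ joining points of these two kinds. By semiconvexity, $q\le Ct^2$ throughout $B_{\rho/3}$.

For the lower bound at $x\in B_{\rho/4}$, use the interior cone condition to choose an interior bump within $Ct$ of $x$, such that $2y-x\in X$ for all $y$ in its support. Semiconvexity gives
\[
q(x)\ge2q(y)-q(2y-x)-Ct^2 .
\]
Integrating in $y$, and using \eqref{avg} and the upper bound, yields $q(x)\ge-Ct^2$. This proves the first half of \eqref{claim}.

\medskip\noindent\emph{Step 2: an integral bound.} We show that
\begin{equation}\label{L1}
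\int_{B_{\rho/8}}|q|\,dx\le Cm^{1-\alpha}\rho^{n+2}.
\end{equation}
Let $g=1_{B_{\rho/8}}\,\mathrm{sign}\,q$, and let $g_\tau$ be its mollification in $\R^n$ at scale $\tau=m\rho$. Then $\rho^\alpha[g_\tau]_{C^\alpha}\le Cm^{-\alpha}$, so \eqref{N2} and \eqref{q1} give
\[
\Big|\int_Xq\,g_\tau\,dx\Big|\le Cm^{1-\alpha}\rho^{n+2}.
\]
On the convex set $B_{\rho/4}$, the function $q$ is semiconvex and bounded by $C\rho^2$. Hence $\tilde q=1_{B_{\rho/4}}q$ has variation at most $C\rho^2$ along every line, and total variation at most $C\rho^{n+1}$ in $\R^n$. It follows that
\[
\Big|\int\tilde q\,(g-g_\tau)\,dx\Big|\le\|\tilde q-\tilde q_\tau\|_{L^1}\le C\tau\rho^{n+1}=Cm\rho^{n+2}.
\]
Adding the two estimates gives \eqref{L1}.

\medskip\noindent\emph{Step 3: a test function which detects $M$.} Choose a smooth $b$ on $\cl X$ such that
\[
b=2\text{ on }B_{\theta\rho},\qquad b=-2\text{ outside }B_{\rho/8},\qquad Db\cdot\hat n=0\text{ on }\p X,
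\]
and $|D^jb|\le C\rho^{-j}$ for $j=1,2$. If $x_1$ is at distance at least $\rho/50$ from $\p X$, a radial function will do. Otherwise, use a product cutoff in normal coordinates which is constant in the normal direction near $\p X$.

Fix a smooth convex $F$ on $\R$ with $F=0$ on $(-\infty,0]$ and $F'=1$ on $[1,\infty)$. Let $s=Cm^{2\alpha}\rho^2$ be the bound on $|q|$ from Step 1, and define
\[
\psi=sF(b-q/s)\quad\text{on }B_{\rho/4}.
\]
This vanishes outside $B_{\rho/8}$, and we extend it by zero. Note that $F'(b-q/s)=1$ on $B_{\theta\rho}$.

Define $q^k$ and $\psi^k$ in the same way, with the functions $u^k$ of Lemma \ref{mult} in place of $u$. For large $k$, the function $\psi^k$ is smooth and vanishes outside $B_{\rho/8}$. We have $F''\ge0$ and $0\le F'\le1$, and $s|D^2b|\le\frac14$ for small $m$. Therefore
\begin{align*}
D^2\psi^k&\ge F'(b-q^k/s)\,\big(sD^2b+\Id+D^2h-D^2u^k\big)\\
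&\ge\tfrac14F'(b-q^k/s)\,\Id-D^2u^k .
\end{align*}
Insert $\psi^k$ in \eqref{M} and let $k\to\infty$. Since $\psi^k(x_*)=0$ and $\int D^2u^k:dM\to0$, we obtain
\begin{equation}\label{low}
\sigma(\psi)\ge\tfrac14|M|(B_{\theta\rho}).
\end{equation}

\medskip\noindent\emph{Step 4: the first variation is small.} Write $\Delta_fb=f^{-1}\mathrm{div}(fDb)$. We use \eqref{q2}, discard the term $-F'|Dq|^2$, and integrate by parts:
\begin{align*}
\sigma(\psi)&\le s\int F'(b-q/s)\,Dq\cdot Db\,d\mu\\
&=s^2\int\Big(F'(b-q/s)\,Db-D\big[F(b-q/s)\big]\Big)\cdot Db\,d\mu\\
&=s^2\int\Big(F'(b-q/s)\,|Db|^2+F(b-q/s)\,\Delta_fb\Big)d\mu .
\end{align*}
There is no boundary term, because $Db\cdot\hat n=0$. With $q$ replaced by zero, the last integral would be $\int_X\mathrm{div}(fF(b)Db)\,dx=0$. As $F$ and $F'$ are Lipschitz, \eqref{L1} gives
\[
\sigma(\psi)\le Cs\rho^{-2}\int_{B_{\rho/8}}|q|\,dx\le Cm^{2\alpha}\,m^{1-\alpha}\rho^{n+2}.
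\]
Together with \eqref{low}, this proves \eqref{claim}.

\medskip\noindent\emph{Step 5: iteration.} Let $\rho_j=\theta^j\rho$, and let $h_j$, $q_j$ and $m_j$ correspond to the ball $B_{\rho_j}$. The difference $h_{j+1}-h_j$ is the integral of $D_y^2N:dM$ over $B_{\rho_j}\setminus B_{\rho_{j+1}}$. By \eqref{N1}, its first and second derivatives are at most $Cm_j$ on $B_{\rho_{j+1}/2}$.

As long as the claim applies, $m_{j+1}\le Cm_j^{1+\alpha}$. If $\delta$ is small enough, induction therefore gives, for all $j$,
\[
m_j\le2^{-j}\delta,\qquad|Dh_j|+|D^2h_j|\le\tfrac14+C\sum_{i<j}m_i\le\tfrac12\quad\text{on }B_{\rho_j/2}.
\]
In particular, $|M|(B_t)=O(t^{n+2})$ as $t\to0$.

Finally, on $B_{\rho_j/4}$ we have $u=(u_0+h_j)+q_j$, where $D^2(u_0+h_j)\ge\frac12\Id$ and $\sup|q_j|=o(\rho_j^2)$ by \eqref{claim}. For large $j$, the second difference of $u$ along any segment of length $\rho_j/5$ issuing from $x_1$ is thus positive. Hence $u$ is affine on no segment containing $x_1$, and $x_1\notin\B_\e$. \rule{0.5em}{0.5em}

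\section*{References}
\begingroup
\small\parindent0pt\parskip4pt

Armstrong, M. (1996). Multiproduct nonlinear pricing. \emph{Econometrica} 64, 51--75.

Armstrong, M. and J. Vickers (2018). Multiproduct pricing made simple. \emph{Journal of Political Economy} 126, 1444--1471.

Carlier, G. and T. Lachand-Robert (2001). Regularity of solutions for some variational problems subject to a convexity constraint. \emph{Communications on Pure and Applied Mathematics} 54, 583--594.

Carlier, G. and T. Lachand-Robert (2008). Representation of the polar cone of convex functions and applications. \emph{Journal of Convex Analysis} 15, 535--546.

Chiappori, P.-A., R. McCann and B. Pass (2016). Multidimensional matching. arXiv:1604.05771.

Gilbarg, D. and N. Trudinger (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Krasovski\u\i, Ju.\,P. (1967). Isolation of singularities of the Green's function. \emph{Mathematics of the USSR-Izvestiya} 1, 935--966.

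Lions, P.-L. (1998). Identification du c\^one dual des fonctions convexes et applications. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 326, 1385--1390.

McCann, R., C. Rankin and K.\,S. Zhang (2024). The monopolist's free boundary problem in the plane. arXiv:2412.15505, revised October 2026.

Mussa, M. and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.

O'Brien, L. (2026). Monopolist nonlinear pricing in a seller's market. arXiv:2609.24011.

Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66, 783--826.

Savin, O. (2007). Small perturbation solutions for elliptic equations. \emph{Communications in Partial Differential Equations} 32, 557--578.

\endgroup

\end{document}
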